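# Worst-Case Limits on the Gain from Larger Packets in Event-Triggered Parameterized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered parameterized control (ETPC), a packet carries the $N$ coefficients of each input in a fixed basis. We determine how the inter-event times (IETs) can grow with $N$, in the worst case over disturbance-free Lipschitz plants. Consider the relative threshold rule of Rajan and Tallapragada, with a threshold that is at least linear near the origin and a bounded set of initial states. Their least-squares fit achieves IETs of order $\ln N$. Other coefficients achieve $N/\ln N$ with polynomials, and $N$ with a localized basis. We construct one globally Lipschitz plant, with five states and one input, on which none of these orders can be improved. Under that rule, fitting the nominal input gives $O(\ln N)$ for every basis and horizon, and polynomials give $O(N/\ln N)$ for all coefficients. Both bounds hold for every IET of some trajectory. For every basis, boundedness from some initial states requires an average IET of $O(N)$, whatever the triggering rule. Finally, for the controlled Lorenz model with a small relative threshold, the best guaranteed IET on a ball of large radius $R$ has order $N/R$.

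## I. INTRODUCTION

A network packet usually has room for many numbers. ETPC uses this room to describe a time-varying input, so that packets can be sent less often than under a zero-order hold. The value of the method therefore depends on how much time $N$ coefficients can buy. We answer this question up to constant factors, in the worst case over nonlinear plants.

### A. Literature Review

Rajan and Tallapragada introduced ETPC for linear systems in [2] and for nonlinear systems in [1]. The controller of [1] simulates the ideal closed loop, fits the resulting input by least squares, and uses a relative threshold in the manner of [5]. That paper proves ultimate boundedness and a positive lower bound on the IETs that depends on the initial state. Its simulations show IETs increasing with $N$. It leaves open the choice of basis and horizon, and designs based on optimization. Reference [3] applies the method to unicycles. For discrete-time linear plants, [4] optimizes the coefficients directly and observes longer IETs than with fitting. None of these works bounds the possible growth in $N$.

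Other ways to vary the input between transmissions include generalized holds [6], packets of predicted samples [7], [8], and a plant model at the actuator [9]. Data-rate theorems [10], [11] and their event-triggered versions [12] count bits, so they do not directly limit packets of real numbers. Linear approximation of reachable sets is studied in [13].

We borrow several tools: covering bounds for Vapnik–Chervonenkis (VC) classes [14], [15], fast decreasing polynomials [16], the product construction of Ingham [17], and the coding of binary sequences by orbits, as in Smale's horseshoe [18].

### B. Contributions

The following statements concern disturbance-free operation.

- Consider any plant in [1] whose threshold is at least linear near the origin, and any bounded set of initial states. We show that the design of [1] attains IETs of order $\ln N$. Changing only the coefficients and horizon gives $N/\ln N$, and changing the basis as well gives $N$ (Theorem 3).
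- We construct one plant on which all three orders are optimal (Theorems 7–9). For this plant, no basis or horizon lifts the method of [1] above order $\ln N$. The bound of order $N$ applies to the average IET of every scheme that keeps the state bounded.
- For the Lorenz model of [1] with a small threshold, no basis removes the dependence of the IETs on the initial state. The exact order for large radius $R$ is $N/R$ (Proposition 12).

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^4$ for the unit sphere of $\mathbb R^5$, and $\operatorname{sat}_\rho$ for the projection onto the closed ball of radius $\rho$ about the origin. Euler's number is $\mathrm e$, while $e$ is the actuation error. The letters $c,C$ denote positive constants that do not depend on $N$.

## II. PROBLEM SETUP

This section recalls the setting of [1] and states our objective.

### System Dynamics and Control Law

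The plant is
$$\dot x=f(x,u,d),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ x(0)\neq0. \tag{1}$$
Fix a basis $\Phi=\{\phi_0,\dots,\phi_p\}$ of functions on $[0,\infty)$ and let $N=p+1$. Packets are sent at times $0=t_0<t_1<\cdots$, and
$$u(t_k+\tau)=\sum_{j=0}^{p}a_j(k)\phi_j(\tau),\qquad 0\le\tau<t_{k+1}-t_k . \tag{2}$$

### Assumptions

Assumptions (A1)–(A4) are those of [1].

**(A1)** There are a feedback $\gamma$, a $C^1$ function $V$ and $\mathcal K_\infty$ functions $\alpha_i,\rho_i$ with $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ and
$$\nabla V(x)\cdot f(x,\gamma(x)+e,d)\le-\alpha_3(\|x\|)+\rho_1(\|e\|)+\rho_2(\|d\|).$$

**(A2)** The maps $f$ and $\gamma$ vanish at the origin and are Lipschitz on compact sets.

**(A3)** $\|d(t)\|\le D$ for all $t$.

**(A4)** The $\phi_j$ are $C^1$ and linearly independent on an interval $[0,T]$, and $\phi_0$ is a nonzero constant.

For $\sigma\in(0,1)$, put
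$$e=u-\gamma(x),\qquad \vartheta=\rho_1^{-1}\circ\big(\tfrac\sigma2\alpha_3\big),\qquad \epsilon=\alpha_2\big(\alpha_3^{-1}(2\rho_2(D)/\sigma)\big).$$
The event-triggering rule (ETR) of [1] is
$$t_{k+1}=\min\{t>t_k:\ \|e\|\ge\vartheta(\|x\|)\ \text{and}\ V(x)\ge\epsilon\}. \tag{3}$$
Whenever (3) is used, we require $\|e(t_k^+)\|<\vartheta(\|x(t_k)\|)$, so that the rule is well defined. Between events, as in [1],
$$\dot V\le-(1-\sigma)\alpha_3(\|x\|)\quad\text{whenever }V\ge\epsilon. \tag{4}$$

Our positive results use one more assumption, which holds if $\alpha_3$ and $\rho_1$ are quadratic.

**(A5)** $\liminf_{\rho\to0^+}\vartheta(\rho)/\rho>0$.

The *nominal input* at $t_k$ is $\hat u(\tau)=\gamma(\hat x(\tau))$, $\tau\ge0$, where $\dot{\hat x}=f(\hat x,\gamma(\hat x),0)$ and $\hat x(0)=x(t_k)$. In [1], the $i$th input is the solution of
$$\min_{v\in\operatorname{span}\Phi}\int_0^T|v-\hat u_i|^2\,\mathrm d\tau\quad\text{subject to}\quad|v(0)-\hat u_i(0)|\le\eta(\|x(t_k)\|), \tag{5}$$
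where $0\le\eta(\rho)<\vartheta(\rho)/\sqrt m$ for $\rho>0$. More generally, an *emulation rule* is any map from $(\hat u,\|x(t_k)\|)$ to the coefficients. This includes (5) with any horizon, and fits in any other norm.

### Objective

We seek the best order in $N$ of the IETs for three classes of designs: emulation rules under (3), polynomial inputs under (3), and arbitrary inputs of the form (2).

## III. DESIGN AND ANALYSIS OF EVENT-TRIGGERED CONTROLLERS

In this section we give one design for each class. Let (A1)–(A3) and (A5) hold. Fix $\bar\epsilon>0$ with $\bar\epsilon\ge\epsilon$, and let $\Omega=\{V\le\bar\epsilon\}$. Choose $\kappa>0$, $L>0$ and $\Lambda\ge1$ such that, on $\Omega$, the feedback $\gamma$ is $L$-Lipschitz, $\vartheta(\|x\|)\ge\kappa\|x\|$, and
$$\|f(x,\gamma(x)+e,0)\|\le\Lambda\|x\|\quad\text{if }\|e\|\le\kappa\|x\|.$$

Call a Lipschitz curve $x:[0,T]\to\Omega$ *admissible* if $\|\dot x\|\le\Lambda\|x\|$. Such a curve satisfies
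$$\|\gamma(x(t'))-\gamma(x(t))\|\le L\big(\mathrm e^{\Lambda|t'-t|}-1\big)\|x(t)\|. \tag{6}$$
An input *covers* $[0,T]$ from $x_0$ if the solution of (1) from $x_0$, with $d\equiv0$, satisfies $\|e\|\le\frac\kappa2\|x\|$ on $[0,T]$.

### A. Control Law

The plant runs in open loop between events and may amplify a small fitting error exponentially. We avoid this by fitting the feedback along the trajectory that the fitted input itself produces. Let $\mathcal U$ be the space of inputs in $(\operatorname{span}\Phi)^m$, restricted to $[0,T]$.

**Lemma 1** *(Self-consistent fit).* Let $\mathcal A:C([0,T],\mathbb R^m)\to\mathcal U$ be a bounded linear map. Suppose that every admissible curve satisfies
$$\|\mathcal A[\gamma\circ x](t)-\gamma(x(t))\|\le\tfrac\kappa2\|x(t)\|,\qquad t\in[0,T]. \tag{7}$$
Then, from each $x_0\in\Omega$, some $u\in\mathcal U$ covers $[0,T]$.

*Proof.* For $u\in\mathcal U$, let $x_u$ solve
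$$\dot x=f\big(x,\ \gamma(x)+\operatorname{sat}_{\kappa\|x\|/2}(u-\gamma(x)),\ 0\big),\qquad x(0)=x_0.$$
By (A1), $x_u$ stays in $\Omega$, and hence is admissible. The map $u\mapsto\mathcal A[\gamma\circ x_u]$ is continuous and has bounded range in the finite-dimensional space $\mathcal U$. Brouwer's theorem gives a fixed point. At that point (7) shows that the saturation has no effect, so $x_u$ solves (1). ∎

For polynomials, $\mathcal A$ will be a convolution. Its kernel must decay faster than $\|x\|$ can change.

**Lemma 2** *(A polynomial kernel).* Let $S\ge1$ and let $\nu\ge4\Lambda S(1+\ln(\Lambda S))$ be an odd integer. There is a polynomial $K\ge0$ of degree at most $6\nu$ with
$$\int_{-S}^SK=1,\qquad\int_{-S}^S|y|\,\mathrm e^{\Lambda|y|}K(y)\,\mathrm dy\le\frac{240S}{\nu}.$$

*Proof.* For odd $i$, the function $Q_i(y)=\sin(i\arcsin(y/S))/(iy/S)$ is a polynomial of degree $i-1$. It satisfies $Q_i(0)=1$ and $|Q_i(y)|\le\min\{1,S/(i|y|)\}$ on $[-S,S]$.

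For $1\le j\le\Lambda S$, let $\nu_j$ be the least odd integer with $\nu_j\ge\mathrm e\Lambda S/j$. Since $\nu_j-1\le4\Lambda S/j$, the product $\prod_jQ_{\nu_j}$ has degree at most $\nu$. Each factor with $j\le\Lambda|y|$ has modulus at most $1/\mathrm e$ at $y$. The product therefore has modulus at most $\mathrm e^{1-\Lambda|y|}$.

Let $Q=Q_\nu^2\prod_jQ_{\nu_j}$. Then $\deg Q\le3\nu$ and $|Q|\le1=Q(0)$ on $[-S,S]$. Bernstein's inequality gives $|Q'|\le4\nu/S$ on $[-S/2,S/2]$. Hence $Q\ge\frac12$ for $|y|\le S/(8\nu)$, and $\int_{-S}^SQ^2\ge S/(16\nu)$. Moreover,
$$\int_{-S}^S|y|\mathrm e^{\Lambda|y|}Q^2\,\mathrm dy\le\mathrm e^2\int_{\mathbb R}|y|\min\Big\{1,\frac S{\nu|y|}\Big\}^4\mathrm dy=\frac{2\mathrm e^2S^2}{\nu^2}.$$
Take $K=Q^2/\int_{-S}^SQ^2$. ∎

### B. Analysis of the Inter-Event Times

Let $\psi(y)=\cos^2(\pi y/2)$ for $|y|\le1$ and $\psi(y)=0$ otherwise. Put $h=\Lambda^{-1}\ln(1+\kappa/(2L))$.

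**Theorem 3** *(Achievable inter-event times).* Let (A1)–(A3) and (A5) hold, and use the ETR (3). There is $c>0$, depending on the system and $\Omega$, with the following property for all large $N$. Consider any of these designs:

- (a) $\phi_j=\tau^j$ and $T=c\ln N$, with coefficients from (5);
- (b) $\phi_j=\tau^j$ and $T=cN/\ln N$, with coefficients from Lemma 1;
- (c) $\phi_0=1$, $\phi_j=\psi(\tau/h-j)$ for $1\le j\le p$, and $T=(N-1)h$, with coefficients from Lemma 1.

Then every trajectory starting in $\Omega$ stays there and satisfies
$$t_{k+1}-t_k\ge\min\Big\{T,\ c\ln\Big(1+\frac{c\|x(t_k)\|}{D}\Big)\Big\}\quad\text{for all }k. \tag{8}$$
If $d\equiv0$, the second term can be omitted. Design (c) works for every $N\ge2$.

*Proof.* We first show that each design covers $[0,T]$ from every nonzero $x_0\in\Omega$.

(a) Let $\Pi$ be the $L^2[0,T]$ projection onto polynomials of degree at most $p$. Its norm on $C[0,T]$ is $O(\sqrt p)$ [19]. Jackson's theorem approximates a $B$-Lipschitz function uniformly within $CBT/p$. Since $\hat u$ is $L\Lambda\mathrm e^{\Lambda T}\|x_0\|$-Lipschitz on $[0,T]$,
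$$\|\Pi\hat u-\hat u\|_\infty\le C\mathrm e^{CT}p^{-1/2}\|x_0\|.$$

Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,T]$, and let $G=\sum_{j\le p}\ell_j(0)\ell_j$. The polynomial of least $L^2$ norm with value $\theta$ at $0$ is $\theta G/G(0)$. So the solution of (5) is $\Pi\hat u_i+\theta G/G(0)$ with $|\theta|\le|\Pi\hat u_i(0)-\hat u_i(0)|$. As $|\ell_j|\le|\ell_j(0)|$ on $[0,T]$, we have $|G|\le G(0)$. The constraint thus at most doubles the uniform error of each component.

As long as $\|e\|\le\kappa\|x\|$, the state stays in $\Omega$ and $\|x\|\ge\mathrm e^{-\Lambda T}\|x_0\|$. Gronwall's inequality also gives $\|x-\hat x\|\le\mathrm e^{CT}\|u-\hat u\|_\infty$. Hence
$$\|e\|\le\|u-\hat u\|+L\|x-\hat x\|\le C\mathrm e^{CT}p^{-1/2}\|x\|.$$
For small $c$ and large $N$, this is below $\frac\kappa2\|x\|$, including at time $0$. By continuity the estimate holds on all of $[0,T]$.

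(b) Let $S=2T$, and let $\nu$ be the largest odd integer not exceeding $p/6$. For small $c$ and large $N$, we have $T\ge1$ and Lemma 2 applies. Extend $v\in C([0,T],\mathbb R^m)$ by its endpoint values, and set
$$\mathcal Av(t)=\int_{-T}^{2T}K(t-t')v(t')\,\mathrm dt'.$$
This is a polynomial of degree at most $p$. For $t\in[0,T]$, the argument $t-t'$ ranges over a subinterval of $[-S,S]$ that contains $[-1,1]$. By (6) and $\|\gamma(x)\|\le L\|x\|$, the left side of (7) is at most
$$L\|x(t)\|\Big(\int_{-S}^S(\mathrm e^{\Lambda|y|}-1)K+\int_{1\le|y|\le S}K\Big)\le\frac{240L(\Lambda+1)S}{\nu}\|x(t)\|.$$
Since $S/\nu=O(1/\ln N)$, condition (7) holds for large $N$.

(c) On $[0,T]$, the functions $\psi(t/h-j)$, $0\le j\le p$, form a partition of unity and have the same span as $\Phi$. Set $\mathcal Av=\sum_jv(jh)\psi(\cdot/h-j)$. By (6), the left side of (7) is at most $L(\mathrm e^{\Lambda h}-1)\|x(t)\|=\frac\kappa2\|x(t)\|$.

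We now prove (8). By (4), the state remains in $\Omega$. Let $x^0$ be the disturbance-free solution from $x(t_k)$ under the same input. At time $t_k+\tau$, with $\tau\le\min\{T,t_{k+1}-t_k\}$,
$$\|x-x^0\|\le D(\mathrm e^{C\tau}-1),\qquad\|x^0\|\ge\mathrm e^{-\Lambda\tau}\|x(t_k)\|,\qquad\|e\|\le\tfrac\kappa2\|x^0\|+L\|x-x^0\|.$$
An event requires $\|e\|\ge\kappa\|x\|$, and hence $(L+\kappa)\|x-x^0\|\ge\frac\kappa2\|x^0\|$. This is impossible if $d\equiv0$. In general it forces $2(L+\kappa)D(\mathrm e^{(C+\Lambda)\tau}-1)\ge\kappa\|x(t_k)\|$, which gives (8). ∎

If $D>0$, then $V(x(t_k))\ge\epsilon>0$ for $k\ge1$. So (8) always excludes Zeno behavior, and by (4) the three designs keep the ultimate bound of [1] on $\Omega$. We make no claim about the cost of computing the fixed point in Lemma 1.

## IV. LOWER BOUNDS ON THE TRANSMISSION RATE

In this section we build a single plant, independent of $N$ and $\Phi$, on which the three orders in Theorem 3 are optimal.

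### A. Construction of the Plant

The direction of the state will generate signals, and the input will act on its norm. For a sequence $s\in\{-1,1\}^{\mathbb Z}$ and a *mode* $l\in\{1,2,\dots\}$, define
$$q_s(t)=\sum_{j\in\mathbb Z}s_j\operatorname{sech}(4(t-j))\,\big(1,\ \tanh(4(t-j))\big)\in\mathbb R^2,$$
$$\xi_{l,s}(t)=\big(q_s(t),\ 1/l,\ \cos2\pi t,\ \sin2\pi t\big),\qquad\zeta_{l,s}=\xi_{l,s}/\|\xi_{l,s}\|\in\mathbb S^4 .$$
Let $\Delta(s,s',t)=\sum_{j:\,s_j\ne s'_j}\operatorname{sech}(4(t-j))$.

Call a uniformly bounded family of signals $G_{l,s}(t)$ *regular* if it has two properties. First, $G_{l,s}(t+1)=G_{l,\bar s}(t)$, where $\bar s_j=s_{j+1}$. Second,
$$\|G_{l,s}(t)-G_{l',s'}(t')\|\le C\big(|t-t'|+|1/l-1/l'|+\Delta(s,s',t)\big). \tag{9}$$
Each summand of $q_s$ and its first two derivatives are bounded by $C\operatorname{sech}(4(t-j))$. So $\xi$ and $\dot\xi$ are regular. Since $\|\xi\|\ge1$, the family $\dot\zeta$ is regular too.

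**Lemma 4** *(Regular signals are functions of the direction).* For each regular family, there is a Lipschitz map $G$ on $\mathbb S^4$ with $G(\zeta_{l,s}(t))=G_{l,s}(t)$ for all $l,s,t$. If the family takes values in a closed interval, $G$ can be chosen with values in that interval.

*Proof.* We first show that
$$\|q_s(t)-q_{s'}(t)\|\ge\tfrac12\Delta(s,s',t). \tag{10}$$
Among the indices where $s$ and $s'$ differ, let $j^-$ be the largest with $j\le t$, and $j^+$ the smallest with $j>t$. Put $a^\pm=\operatorname{sech}(4(t-j^\pm))$ and $\theta^\pm=\tanh(4(t-j^\pm))$, with $a^\pm=0$ if the index does not exist. Let $a=a^-+a^+$.

These two indices contribute $v=\pm a^-(1,\theta^-)\pm a^+(1,\theta^+)$ to $\frac12(q_s-q_{s'})$. If both exist, one is at distance at least $\frac12$ from $t$, so $\theta^--\theta^+\ge\tanh2$. Inner products with $(\theta^\pm,-1)$ give $\sqrt2\|v\|\ge\max\{a^-,a^+\}\tanh2$. Hence $\|v\|\ge a/3$, which also holds if an index is missing.

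Since $\mathrm e^{-|y|}\le\operatorname{sech}y\le2\mathrm e^{-|y|}$, the other indices contribute at most $2a/(\mathrm e^4-1)\le0.04a$ to $\Delta$. Their contribution to $\frac12(q_s-q_{s'})$ has norm at most $0.06a$. Thus $\|q_s-q_{s'}\|\ge0.54a$ and $\Delta\le1.04a$, proving (10).

Now take $\xi=\xi_{l,s}(t)$ and $\xi'=\xi_{l',s'}(t')$. By shift invariance, we may assume $|t-t'|\le\frac12$. The last three coordinates bound $|t-t'|$ and $|1/l-1/l'|$ by $\|\xi-\xi'\|$. By (10), $\Delta(s,s',t)\le2\|\xi-\xi'\|+C|t-t'|$. So the right side of (9) is at most $C\|\xi-\xi'\|$.

Moreover, $\xi=\zeta/\|(\zeta_4,\zeta_5)\|$, and the denominator is bounded away from zero. Hence $G$ is well defined and Lipschitz on the union of the curves $\zeta_{l,s}$. Extend each component to $\mathbb S^4$ by McShane's formula $\inf_{\zeta'}\{G(\zeta')+C\|\zeta-\zeta'\|\}$, and truncate it to the required interval. ∎

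Let $w_s(t)=\sum_js_j\max\{0,1-|t-j|\}$ be the linear interpolation of $s$. It is 2-Lipschitz and regular. Define four families of signals:

| mode | $\lambda$ | $g$ | $b_1$ | $b_2$ |
|---|---|---|---|---|
| $l=1$ | $2+w_s(t)$ | $w_s(t)$ | $0$ | $32$ |
| $l\ge2$ | $1$ | $1+l^{-2}\cos2\pi lt$ | $4$ | $(1+w_s(t))/2$ |

They are regular, because $1/l-1/l'\ge1/(2l^2)$ for $l<l'$. Lemma 4 turns them into Lipschitz functions on $\mathbb S^4$, with $\lambda\in[1,3]$, $b_1\in[0,4]$ and $b_2\in[0,32]$. Apply the lemma also to $\dot\zeta_{l,s}$, and subtract the normal component. This gives a Lipschitz tangent field $F$ on $\mathbb S^4$ that has every $\zeta_{l,s}$ as an integral curve.

For $x\in\mathbb R^5\setminus\{0\}$ and $u\in\mathbb R$, write $r=\|x\|$ and $\zeta=x/r$. Our plant is
$$\begin{gathered}\gamma(x)=rg(\zeta),\qquad\tilde e=\operatorname{sat}_r(u-\gamma(x)),\\ f(x,u,d)=rF(\zeta)+\big[-\lambda(\zeta)r-b_1(\zeta)\tilde e+b_2(\zeta)|\tilde e|\big]\zeta+d,\end{gathered} \tag{11}$$
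with $\gamma(0)=0$ and $f(0,u,d)=d$. Suppose $d\equiv0$ and $x(0)=r_0\zeta_{l,s}(0)$ with $r_0>0$. Then, for every input, $r$ stays positive, $\zeta(t)=\zeta_{l,s}(t)$, and
$$\dot r=-\lambda r-b_1\tilde e+b_2|\tilde e|, \tag{12}$$
with the coefficients given by the table.

**Lemma 5** *(Properties of the plant).* The maps (11) are globally Lipschitz and satisfy (A1), (A2) and (A5) with $V=r^2/2$. For every choice of $V,\alpha_i,\rho_i$ in (A1) and every $\sigma\in(0,1)$,
$$\vartheta(\rho)<\rho/32\quad\text{for all }\rho>0. \tag{13}$$

*Proof.* We have $\|x'\|\,\|\zeta-\zeta'\|\le2\|x-x'\|$. So $(x,y)\mapsto yG(\zeta)$ is Lipschitz on $\{|y|\le\|x\|\}$ whenever $G$ is Lipschitz on $\mathbb S^4$. Taking $y=r$, $\tilde e$ and $|\tilde e|$ proves the Lipschitz claim. For $V=r^2/2$,
$$\dot V\le-r^2+36r|e|+r\|d\|\le-\tfrac12r^2+36^2e^2+\|d\|^2,$$
which gives (A1) and (A5).

Suppose some choice has $\vartheta(\rho)\ge\rho/32$. Take $l=1$, $s\equiv-1$, $r_0=\rho$, $d\equiv0$ and $e\equiv\rho/32$. Then $r\equiv\rho$ by (12). But (A1) gives $\dot V\le-(1-\sigma/2)\alpha_3(\rho)$ for all time, a contradiction. ∎

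The bounds below therefore cannot be avoided by a better Lyapunov function.

### B. Analysis of the Plant

We need one fact about polynomials. Up to constants it is a case of the theorem of Ivanov and Totik [16]; we include a proof.

**Lemma 6.** Let $Q$ have degree at most $\nu$, where $\nu\ge1$. If $Q(0)=1$ and $|Q(y)|\le10\mathrm e^{-|y|}$ on $[-S,S]$, then $S\le300\nu/\ln(40\nu)$.

*Proof.* The function $H(z)=\mathrm e^{\mathrm i\nu z}Q(S\sin z)$ is a polynomial of degree at most $2\nu$ in $\mathrm e^{\mathrm iz}$. In the closed upper half-plane, $|H|\le10$, and $|H'|\le20\nu$ by Bernstein's inequality. So $|H(\mathrm iy)|\ge\frac12$ for $y=1/(40\nu)$. For real $|\theta|\le\pi/2$, we have $\ln|H(\theta)|\le\ln10-2S|\theta|/\pi$. The Poisson inequality for the subharmonic function $\ln|H|$ gives
$$-\ln2\le\ln10-\frac{2Sy}{\pi^2}\int_{-\pi/2}^{\pi/2}\frac{|\theta|\,\mathrm d\theta}{\theta^2+y^2}\le\ln10-\frac{4Sy}{\pi^2}\ln\frac1y .$$
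The claim follows from $10\pi^2\ln20<300$. ∎

We now give the three main results. The first puts no restriction on how the coefficients or transmission times are chosen. Let $P(t)$ be the number of packets sent in $[0,t)$.

**Theorem 7** *(Every basis and every triggering rule).* Consider (11) with $d\equiv0$ and any basis of $N$ functions. Let the $s_j$ be independent fair signs, and let $x(0)=r_0\zeta_{1,s}(0)$, $r_0>0$. Almost surely, for all large integers $t$, every input (2) with $P(t)\le10^{-4}t/N$ gives $\|x(t)\|\ge\mathrm e^tr_0$. In particular, every bounded trajectory from such a state satisfies
$$\liminf_{t\to\infty}\frac{P(t)}t\ge\frac{10^{-4}}N .$$

*Proof.* Let $\chi=1$ where $u>0$, and $\chi=-1$ elsewhere. If $\chi w_s<0$, then $|e|=|u-rw_s|\ge r|w_s|$. Hence $|\tilde e|/r\ge(|w_s|-\chi w_s)/2$ at all times. The integral of $|w_s|$ between consecutive integers is at least $\frac12$. For integer $t$, equation (12) therefore gives
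$$\ln\frac{r(t)}{r_0}\ge5t-16\int_0^t\chi w_s .$$
It suffices to show that $\int_0^t\chi w_s\le t/4$ for all inputs with $P(t)\le c_0t/N$, where $c_0=10^{-4}$.

*Step 1: one packet.* The sets $\{v>0\}$, $v\in\operatorname{span}\Phi$, form a class of VC dimension at most $N$ [14]. By [15], for any probability measure, such a class has a $\delta$-net with at most $\mathrm e(N+1)(2\mathrm e/\delta)^N$ members. Here distance is the measure of the symmetric difference.

Take $\delta=1/64$ and normalized Lebesgue measure on $[0,\ell]$. We obtain a set $\mathcal N_\ell$ of at most $2000^N$ functions with values $\pm1$. The sign pattern of any packet on $[0,\ell]$ is within $L^1$ distance $\ell/32$ of a member of $\mathcal N_\ell$.

*Step 2: rounding the times.* Inside each $[t_k,t_{k+1}]\cap[0,t]$, take the largest interval $[y_k,y_k+\ell_k]$ with endpoints in $\frac1{64}\mathbb Z$. Ignore $k$ if there is no such interval of positive length. Approximate $\chi(t_k+\cdot)$ on $[0,\ell_k]$ by $\chi_k\in\mathcal N_{\ell_k}$. Set $\chi'=\chi_k(\cdot-y_k)$ on $[y_k,y_k+\ell_k)$, and $\chi'=0$ elsewhere.

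Shortening the intervals changes the integral by at most $P(t)/32\le t/32$. Shifting them changes it by at most $t/32$, since $w_s$ is 2-Lipschitz. Replacing the patterns changes it by at most $t/32$. Thus
$$\int_0^t\chi w_s\le\int_0^t\chi'w_s+\frac t8 .$$

The function $\chi'$ is determined by the sets of left and right endpoints and by the chosen net members. Each endpoint set consists of at most $c_0t$ of the at most $65t$ grid points. So $\chi'$ lies in a family that does not depend on $s$ and has size at most
$$(65\mathrm e/c_0)^{2c_0t}\,2000^{c_0t}\le\mathrm e^{t/256}.$$

*Step 3: a union bound.* For fixed $\chi'$, we have $\int_0^t\chi'w_s=\sum_j\beta_js_j$ with $|\beta_j|\le1$ and $\sum_j|\beta_j|\le t$. By Hoeffding's inequality, this sum exceeds $t/8$ with probability at most $\mathrm e^{-t/128}$. So some $\chi'$ exceeds $t/8$ with probability at most $\mathrm e^{-t/256}$. The Borel–Cantelli lemma completes the proof. ∎

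Polynomials lose a further factor $\ln N$ under (3). They cannot follow an abrupt increase in the decay rate with small relative error.

**Theorem 8** *(Polynomials with any coefficients).* Consider (11) with $D=0$, the ETR (3) and the basis $\{1,\tau,\dots,\tau^{N-1}\}$, $N\ge2$. There is an initial state, of any prescribed norm, such that for every choice of coefficients
$$t_{k+1}-t_k\le2500\,\frac N{\ln N}\quad\text{for all }k .$$

*Proof.* Let $S=\lceil600N/\ln N\rceil$ and $l=1$. Let $s$ have period $2S+1$, with $s_j=-1$ for $-S\le j\le0$ and $s_j=1$ for $1\le j\le S$. Suppose some IET exceeds $4S+1$. Then its interval contains $[t_*-S,t_*+S]$ for a multiple $t_*$ of $2S+1$.

On this interval $|e|\le r/32$, by (13). So (12) gives $-\lambda r\le\dot r\le(1-\lambda)r\le0$. We have $\lambda=1$ on $[t_*-S,t_*]$ and $\lambda=3$ on $[t_*+1,t_*+S]$. Hence, for $0\le y\le S$,
$$r(t_*-y)\le\mathrm e^{y}r(t_*),\qquad r(t_*+y)\le\mathrm e^{2-2y}r(t_*).$$
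Also $|u|\le\frac{33}{32}r$ and $|u(t_*)|\ge\frac{31}{32}r(t_*)$. Consider the even polynomial
$$Q(y)=\frac{u(t_*+y)\,u(t_*-y)}{u(t_*)^2}.$$
It has degree at most $2N$, with $Q(0)=1$ and $|Q(y)|\le(33/31)^2\mathrm e^{2-|y|}\le10\mathrm e^{-|y|}$ on $[-S,S]$. Lemma 6 gives $S\le600N/\ln(80N)$, a contradiction. Finally, $4S+1\le2500N/\ln N$. ∎

The last result covers the controller of [1], with any basis and horizon.

**Theorem 9** *(Emulation with any basis).* Consider (11) with $D=0$ and the ETR (3). For every basis of $N$ functions and every emulation rule, there is an initial state, of any prescribed norm, such that
$$t_{k+1}-t_k\le M:=6+\tfrac32\ln(N+3)\quad\text{for all }k .$$

*Proof. Step 1: the mode.* Let $W$ be the span on $[0,1]$ of the constant $1$ and the functions $\mathrm e^\tau\phi_j(3+\tau)$. Then $\dim W\le N+1$. We claim that some $l\in\{2,\dots,N+3\}$ satisfies
$$\int_0^1|v(\tau)-\cos(2\pi l\tau+\theta)|\,\mathrm d\tau\ge\frac1{2(N+2)}\quad\text{for all }v\in W,\ \theta\in\mathbb R. \tag{14}$$
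Otherwise, choose a violating pair $(v_l,\theta_l)$ for each of these $N+2$ modes. The matrix with entries $2\int_0^1v_l(\tau)\cos(2\pi l'\tau+\theta_{l'})\,\mathrm d\tau$ differs from the identity by less than $1/(N+2)$ in each entry. It is therefore invertible. This is impossible, because the $v_l$ are linearly dependent. Fix a mode satisfying (14), and fix $r_0$.

*Step 2: causality.* By (12) and (13), between events
$$\dot r=-r-4e+b_2|e|,\qquad e=u-gr,\qquad|e|\le r/32 . \tag{15}$$
Here $g\in[\frac34,\frac54]$ and $b_2\in[0,1]$, so $r$ decreases. The nominal input is $\hat u(\tau)=r(t_k)\mathrm e^{-\tau}g(t_k+\tau)$, and $g$ does not depend on $s$. The $k$th packet is thus determined by $t_k$ and $r(t_k)$.

It follows that $r$, the events and the packets up to time $t$ depend only on the $s_j$ with $j\le\lceil t\rceil$. We may therefore choose $s$ as the events occur, starting with $s_j=-1$ for $j\le0$.

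*Step 3: two continuations.* Suppose $s_j$ is fixed for $j\le J:=\lceil t_k\rceil$. Define continuations $s^\pm$ by $s^\pm_{J+1}=-1$ and $s_j^\pm=\pm1$ for $j\ge J+2$. Both receive the same packet at $t_k$. Suppose neither has an event in $(t_k,t_k+M]$.

Let $\delta=r^+-r^-$, so that $\delta(J+1)=0$. For $t\ge J+1$, we have $b_2^-=0$ and $e^+-e^-=-g\delta$. So
$$\dot\delta=(4g-1)\delta+b_2^+|e^+|.$$
Here $4g-1\ge2$ and $b_2^+\ge0$, with $b_2^+=1$ for $t\ge t_k+3$. Put $E=\int_{t_k+3}^{t_k+4}|e^+|\,\mathrm dt$ and $r_*=r^+(t_k+3)$. Then
$$\mathrm e^{2(M-4)}E\le\delta(t_k+M)\le r^+(t_k+M)\le r_* . \tag{16}$$

On the other hand, (15) gives $|r^+(t_k+3+\tau)-r_*\mathrm e^{-\tau}|\le5E$ for $\tau\in[0,1]$. Therefore
$$\int_0^1\big|u(t_k+3+\tau)-r_*\mathrm e^{-\tau}g(t_k+3+\tau)\big|\,\mathrm d\tau\le E+\tfrac54\cdot5E\le8E .$$
Apply (14) with $\theta=2\pi lt_k$ and $v(\tau)=l^2\big(\mathrm e^\tau u(t_k+3+\tau)/r_*-1\big)\in W$. We get $8\mathrm e\,l^2E/r_*\ge1/(2(N+2))$, and so $E\ge r_*/(44(N+3)^3)$. This contradicts (16), since $\mathrm e^{2(M-4)}=\mathrm e^4(N+3)^3$ and $\mathrm e^4>44$.

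So one continuation has $t_{k+1}\le t_k+M$. Keep its symbols up to index $\lceil t_{k+1}\rceil$ and repeat. Give any symbol that is never fixed the value $-1$. By Step 2, the state $r_0\zeta_{l,s}(0)$ produces exactly these events. ∎

**Remark 10** *(Positive disturbance bound).* Assumption (A3) always allows $d\equiv0$. So Theorem 7 applies to every globally ultimately bounded design, for every $D$. If $D>0$, the bounds in Theorems 8 and 9 hold for any prescribed number of initial IETs, with $d\equiv0$ and $r_0$ large. Indeed, (12) gives $r(t)\ge\mathrm e^{-5t}r_0$, so $V\ge\epsilon$ throughout the time range that the proofs use. •

**Remark 11** *(Scope of the bounds).* With $d\equiv0$, an actuator running an exact model [9] stabilizes (11) after one packet of five real numbers. Theorem 7 thus limits the parameterization (2) itself. Its proof uses only the VC dimension, so it also covers $N$ constant pieces with freely transmitted switching times.

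All three theorems are worst-case statements, and the constants are not optimized. The plant is nonsmooth, its direction cannot be steered, and the initial states are special. Particular plants may allow much longer IETs. •

## V. EXAMPLE: THE CONTROLLED LORENZ MODEL

The linear limit also occurs for a polynomial, control-affine plant. Consider Example 1 of [1], with $d\equiv0$:
$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3+u,\qquad\dot x_3=x_1x_2-\tfrac83x_3 .$$
Here $\gamma(x)=-38x_1-\frac12x_2$ and $V=\frac12\|x\|^2$. With additive disturbances, (A1) holds for $\alpha_3(\rho)=\rho_1(\rho)=\rho_2(\rho)=\rho^2/2$. This gives $\vartheta(\rho)=\kappa\rho$ with $\kappa=\sqrt{\sigma/2}$. Reference [1] does not list its comparison functions. These choices, with $\sigma=0.2$, reproduce its value $\epsilon=0.05$ and give $\kappa<1/3$.

**Proposition 12** *(Inter-event times from large states).* Fix $\kappa\in(0,1/3]$ and $\epsilon\ge0$, and use the ETR (3).

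- For $N\ge2$ and $R\ge\max\{1,\sqrt{2\epsilon}\}$, some basis and coefficient rule give IETs of at least $cN/R$ from every nonzero state of norm at most $R$. The constant $c$ depends only on $\kappa$.
- For all $N$ and $J$, there is $R_0$ with the following property. For every $R\ge R_0$ and every basis of $N$ functions, some state of norm $R$ has its first $J$ IETs below $1200N/R$, whatever the coefficients.

*Proof.* On the ball of radius $R$, we can take $L=39$ and $\Lambda=CR$. The first statement is then Theorem 3(c).

For the second, we use a dimension count of the kind familiar for band-limited signals [20]. Let $M=1200N$. Let $v_j$ be a real orthonormal basis of the span $W$ of the $\phi_j(\cdot/R)$ in $L^2[0,M]$, and put
$$B(\omega)=\sum_j\Big|\int_0^Mv_j(\theta)\mathrm e^{\mathrm i\omega\theta}\mathrm d\theta\Big|^2 .$$
Plancherel's theorem gives $\int_0^\infty B\le\pi N$. Choose $\omega\in[0.1,0.2]$ with $B(\omega)\le10\pi N$. For every phase $\theta_0$,
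$$\operatorname{dist}\big(\cos(\omega\,\cdot+\theta_0),W\big)^2\ge\frac M2-\frac1{2\omega}-B(\omega)\ge\frac M2-37N. \tag{17}$$

Let $A=\sqrt{1-\omega^2}$ and $x(0)=R(\omega,A,0)$. Suppose $k<J$ is the first index with $t_{k+1}-t_k\ge M/R$. Then $t_k+M/R\le JM/R$.

While $V\ge\epsilon$, we have $|e|\le\kappa\|x\|$, and hence $|u|\le C\|x\|$ and $|\dot V|\le CV$. For large $R$, it follows that $\|x\|=R+O(1)$ and $V>\epsilon$ up to time $t_k+M/R$. The constants in these error terms do not depend on the basis or coefficients.

The rescaled state $y(\theta)=x(\theta/R)/R$ satisfies $y'=(0,-y_1y_3,y_1y_2)+O(1/R)$. By Gronwall's inequality,
$$y(\theta)=(\omega,\ A\cos\omega\theta,\ A\sin\omega\theta)+O(1/R).$$
So, for $0\le\theta<M$ and $\theta_0=\omega Rt_k$,
$$\Big|\frac{u(t_k+\theta/R)}R+38\omega+\frac A2\cos(\omega\theta+\theta_0)\Big|\le\frac13+O(1/R).$$
The sum of the first two terms lies in $W$, since $W$ contains the constants. As $A^2/4\ge0.24$, inequality (17) gives $0.24(M/2-37N)\le0.112M$ for large $R$. Thus $M\le1110N$, a contradiction. ∎

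## VI. CONCLUSION

We determined the worst-case value of a packet of $N$ coefficients for disturbance-free Lipschitz plants, on bounded sets of initial states and with thresholds satisfying (A5). Under the relative threshold rule, the IETs have order $\ln N$ with emulation, $N/\ln N$ with the best polynomial inputs, and $N$ with the best basis. The worst-case performance of the method of [1] can therefore be improved exponentially. No triggering rule that preserves boundedness takes the worst-case average IET beyond order $N$. Open directions include the optimal constants, efficient computation of the self-consistent fit, and bounds for typical initial states.

## REFERENCES

[1] A. Rajan and P. Tallapragada, "Event-triggered parameterized control of nonlinear systems," *IEEE Control Syst. Lett.*, vol. 8, pp. 1673–1678, 2024. arXiv:2402.16337.

[2] A. Rajan and P. Tallapragada, "Event-triggered parameterized control for stabilization of linear systems," *Proc. IEEE Conf. Decision and Control*, 2023.

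[3] Harini V, A. Rajan, B. Amrutur and P. Tallapragada, "Event-triggered polynomial control for trajectory tracking by unicycle robots," arXiv:2308.15834.

[4] A. Rajan, K. Parmeshwar and P. Tallapragada, "A control Lyapunov function approach to event-triggered parameterized control for discrete-time linear systems," arXiv:2411.12239.

[5] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, pp. 1680–1685, 2007.

[6] P. T. Kabamba and Y.-S. Hung, "Assignment of nonlinear sampled-data dynamics using generalized hold function control," *Math. Probl. Eng.*, vol. 1, pp. 303–315, 1995.

[7] D. E. Quevedo, J. Østergaard and D. Nešić, "Packetized predictive control of stochastic systems over bit-rate limited channels with packet loss," *IEEE Trans. Autom. Control*, vol. 56, pp. 2854–2868, 2011.

[8] K. Hashimoto, S. Adachi and D. V. Dimarogonas, "Self-triggered model predictive control for nonlinear input-affine dynamical systems via adaptive control samples selection," *IEEE Trans. Autom. Control*, vol. 62, pp. 177–189, 2017.

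[9] E. García and P. Antsaklis, "Model-based event-triggered control for systems with quantization and time-varying network delays," *IEEE Trans. Autom. Control*, vol. 58, pp. 422–434, 2013.

[10] G. N. Nair, R. J. Evans, I. M. Y. Mareels and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[11] F. Colonius, "Minimal bit rates and entropy for exponential stabilization," *SIAM J. Control Optim.*, vol. 50, pp. 2988–3010, 2012.

[12] M. J. Khojasteh, P. Tallapragada, J. Cortés and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[13] A. Zuyev, L. Feng and P. Benner, "Estimates of the Kolmogorov n-width for nonlinear transformations with application to distributed-parameter control systems," arXiv:2403.06029.

[14] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, pp. 899–929, 1978.

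[15] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, pp. 217–232, 1995.

[16] K. G. Ivanov and V. Totik, "Fast decreasing polynomials," *Constr. Approx.*, vol. 6, pp. 1–20, 1990.

[17] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, pp. 29–32, 1934.

[18] S. Smale, "Differentiable dynamical systems," *Bull. Amer. Math. Soc.*, vol. 73, pp. 747–817, 1967.

[19] T. H. Gronwall, "Über die Laplacesche Reihe," *Math. Ann.*, vol. 74, pp. 213–270, 1913.

[20] H. J. Landau and H. O. Pollak, "Prolate spheroidal wave functions, Fourier analysis and uncertainty III," *Bell Syst. Tech. J.*, vol. 41, pp. 1295–1336, 1962.
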